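# Global Tracking with Locally Exponential Convergence for Nonminimum Phase Systems in Output Feedback Form: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when the global tracking (rejection) problem is solvable for a known plant $\dot x=Ax+Bu+\phi(y)+Dw$, $y=Cx$. The linear part is assumed right invertible, and detectable together with the marginally stable linear generator of $w$. The zeros may lie anywhere and $\phi$ is any smooth function. The reference is known in advance and is bounded with all its derivatives. The goal is a smooth, finite-dimensional, time-varying output feedback that makes a bounded zero-error motion uniformly globally asymptotically stable and locally exponentially stable.

Such a feedback is proved to exist if and only if three conditions hold: bounded zero-error motions exist, the non-Hurwitz part of the inverse dynamics has a uniformly controllable linearization along the reference, and certain support-function integrals of the nonlinearity diverge. If the last condition fails, a half-space of initial states cannot be kept bounded by any input. The proof completes the additive state decomposition scheme by stabilizing its secondary system. For one output and polynomial $\phi$, the integral condition becomes an algebraic parity test. The references that the TORA benchmark can track in this sense, with its state measured, are also characterized.

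## I. Introduction

Quan and Cai [1] solved a set-point tracking (rejection) problem for the translational oscillator with a rotational actuator (TORA) [2] by *additive state decomposition*. A linear time invariant (LTI) primary system receives the external signals, and a nonlinear secondary system remains to be stabilized. The same scheme is proposed in [3] for systems with measurable nonlinearities, whether minimum phase or not. The nonlinear difficulty is thereby moved into the secondary system, which in [1] is stabilized through the special structure of the TORA. This leaves a basic question: for which plants can the scheme, or any other scheme, succeed?

The natural class for this question is the output feedback form, in which the nonlinearity depends only on the output. For minimum phase plants of this form, global tracking is classical [4], [5]. For nonminimum phase plants, the available conditions are sufficient ones. Marino and Tomei [6] require minimum phase with respect to another linear combination of the states. Karagiannis, Jiang, Ortega and Astolfi [7], and Andrieu and Praly [8], whose results are the closest to this paper, assume that the inverse dynamics can be robustly stabilized with the output as a virtual control. The semiglobal designs [9], [10] also start from an assumed stabilizer. These works cover some plants outside the present class, but they do not decide whether the stabilizer exists. General principles do not decide the problem either. Asymptotic controllability yields only discontinuous state feedback in general [11], and global stabilizability with observability does not imply global stabilizability by output feedback [12].

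In this paper the question is answered for all right invertible, detectable plants of this form, with locally exponential convergence as part of the objective. The zeros in the closed right half plane define a subsystem $\dot z=Fz+\psi(y)$, up to a disturbance term. Besides two conditions that even a local solution needs, there is exactly one further condition:
$$\int_0^\infty \sup_y\,\lambda(t)^\top[\psi(y)-\psi(0)]\,dt=\infty$$
for every nonzero decaying solution of $\dot\lambda=-F^\top\lambda$. Under the three conditions, a smooth time-varying output feedback solves the global problem, and its order does not depend on the nonlinearity. No growth bound is imposed, and no continuous virtual control need exist.

Several ingredients are known. The convexity of the reachable sets of the $z$-subsystem is that of set-valued integrals [13]. Integral tests of this type for open-loop null controllability with compact control sets are due to Schmitendorf and Barmish [14], and the special role of real eigenvalues goes back to Brammer [15]. Nonlinear damping is taken from [5], value functions serve as Lyapunov functions in [16], and periodic phases of observation and control were used for local stabilization by Coron [17]. What is new is the exact criterion and its attainment by smooth global output feedback. The key step is to join locally valid output trajectories by fast interlacing under a *convex* value function.

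Section II formulates the problem and derives the necessary conditions. Section III designs the controller and proves the main result, *Theorem 5*. Section IV gives algebraic tests and examples, and Section V concludes. The longer proofs are in the Appendix.

## II. Tracking Problem and Additive State Decomposition

### A. Tracking Problem

Consider the plant
$$\dot x=Ax+Bu+\phi(y)+Dw,\qquad y=Cx,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and $\phi\in C^\infty$. The model is known, and only $y$ is measured. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm. A function $f(t,x)$, $t\ge0$, is called *regular* if it is $C^\infty$ and each of its partial derivatives, including $f$ itself, is bounded uniformly in $t$ on bounded sets of $x$.

*Assumption 1.* The transfer matrix $C(sI-A)^{-1}B$ has rank $p$.

*Assumption 2.* The disturbance satisfies $\dot w=Sw$, where $S=-S^\top$ is known and $w(0)$ is unknown. The pair $\left([\,C\ \ 0\,],\begin{bmatrix}A&D\\0&S\end{bmatrix}\right)$ is detectable.

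*Assumption 3.* The reference $r(t)$ is regular and known in advance.

Controllers have the form
$$\dot\eta=f_c(t,\eta,y),\qquad u=g_c(t,\eta,y),\tag{2}$$
with $\eta$ finite-dimensional and $f_c,g_c$ regular.

Such a controller solves the *global tracking problem* if, for each $w(0)$, the closed loop has a bounded solution $(x^*,\eta^*)$ on $[0,\infty)$ with $Cx^*\equiv r$ and the following property. For every $R>0$ there are $M,\gamma>0$ such that every solution starting at a time $s\ge0$ within distance $R$ of $(x^*,\eta^*)(s)$ satisfies
$$|(x-x^*,\eta-\eta^*)(t)|\le Me^{-\gamma(t-s)}|(x-x^*,\eta-\eta^*)(s)|,\qquad t\ge s.\tag{3}$$
It solves the *local tracking problem* if this holds with "every $R$" replaced by "some $R$".

*Remark 1.* The global requirement amounts to uniform global asymptotic stability together with local exponential stability. For one output, *Assumption 1* says only that the transfer function is not zero.

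### B. Solvability Conditions

*Lemma 1.* Under *Assumption 1*, there are matrices $K,L,G$ and linear coordinates for $x$ and $y$ in which the triple $(A_0,BG,C)$, with $A_0=A+BK+LC$, is the direct sum of:

- a block $\dot z=Fz$, with the spectrum of $F$ in the closed right half plane;
- a Hurwitz block without input or output;
- $p$ chains of integrators, the $i$th leading from the $i$th input to $y_i$.

Moreover, $z=Zx$ with $ZB=0$.

*Proof.* By Morse's canonical form [18], state feedback, output injection and changes of coordinates split any triple into four parts. These are an autonomous block carrying the invariant zeros, a controllable block without output, an observable block without input, and chains of integrators. Rank $p$ means that there are $p$ chains, so the third part is absent. Make the second part Hurwitz by $K$, discard its inputs, and split the first part according to its spectrum. $\square$

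These coordinates are used from now on. Put $\phi_0(y)=\phi(y)-Ly$ and $\psi=Z\phi_0$. Since $ZA_0=FZ$ and $ZB=0$, every solution of (1) satisfies
$$\dot z=Fz+\psi(y)+ZDw.\tag{4}$$
For a vector $\lambda$, write
$$\lambda(t)=e^{-F^\top t}\lambda,\qquad h(\lambda)=\sup_{y\in\mathbb R^p}\lambda^\top[\psi(y)-\psi(0)]\in[0,\infty].$$
The three conditions are as follows.

**(C1)** For each $w(0)$, equation (4) with $y=r$ has a solution bounded on $[0,\infty)$.

**(C2)** There are $T,\kappa_0>0$ such that, for all $s\ge0$ and all $\lambda$,
$$\int_0^T|\psi'(r(s+t))^\top\lambda(t)|^2dt\ge\kappa_0|\lambda|^2.$$

**(C3)** If $\lambda\ne0$ and $\lambda(t)\to0$, then $\int_0^\infty h(\lambda(t))\,dt=\infty$.

*Theorem 1.* Let *Assumptions 1–3* hold.

i) If the local tracking problem is solvable, then (C1) and (C2) hold.

ii) If (C3) fails, then for each $w(0)$ there is an open half-space of initial states from which, under every input, $x$ escapes in finite time or grows at least exponentially.

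*Proof.* See *Appendix A*. $\square$

*Remark 2.* Condition (C1) is automatic if there is no zero on the imaginary axis. Condition (C3) is automatic if there is no zero in the open right half plane, and it involves neither $r$ nor $w$. For constant $r$, (C2) is controllability of $(F,\psi'(r))$.

### C. Additive State Decomposition

Following [1], one chooses for an original system $\dot x=f(t,x,u)$ a primary system $\dot x_p=f_p(t,x_p,u_p)$ of the same dimension. The differences $x_s=x-x_p$ and $u_s=u-u_p$ then obey the secondary system
$$\dot x_s=f(t,x_p+x_s,u_p+u_s)-f_p(t,x_p,u_p).$$
Below, this is applied to an observer of (1), so that both $x_p$ and $x_s$ are available to the controller.

## III. Additive-State-Decomposition-Based Tracking Control

This section shows that (C1)–(C3) are sufficient. Condition (C1) settles the primary system, while (C2) and (C3) settle the secondary system.

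### A. Tracking Controller Design for Primary System

*Theorem 2.* Under *Assumptions 1–3* and (C1), there are regular functions $x_r(t),u_r(t)$ and matrices $\Pi,\Gamma$ such that
$$\dot x_r=Ax_r+Bu_r+\phi(r),\quad Cx_r=r,\qquad \Pi S=A\Pi+B\Gamma+D,\quad C\Pi=0.\tag{5}$$
If $r$ is constant, $x_r$ and $u_r$ can be taken constant.

*Proof.* Put $u=Kx+Gu^\circ$ and impose $y=r$. The $z$-block has a bounded solution by (C1), and so does the Hurwitz block. The chain states and $u^\circ$ follow by differentiation. Thus each $w(0)$ admits a regular pair $(x,u)$ with $Cx=r$. Let $(x_r,u_r)$ be such a pair for $w=0$.

Subtract it from the pairs belonging to the unit vectors $w(0)$. The term $\phi(r)$ cancels, and we obtain bounded matrices with
$$\dot{\mathcal X}=A\mathcal X+B\mathcal U+De^{St},\qquad C\mathcal X=0.$$
The bounded matrices $\Pi_1=\mathcal Xe^{-St}$ and $\Gamma_1=\mathcal Ue^{-St}$ satisfy $\dot\Pi_1=A\Pi_1+B\Gamma_1+D-\Pi_1S$. A limit point of their time averages gives $\Pi,\Gamma$. For constant $r$, average $(x_r,u_r)$ in the same way. $\square$

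The last two equations in (5) are the linear regulator equations of Francis [19].

### B. Additive State Decomposition of Original System

By *Assumption 2*, choose $L_1,L_2$ so that the observer
$$\dot{\hat x}=A\hat x+Bu+\phi(y)+D\hat w+L_1\iota,\qquad \dot{\hat w}=S\hat w+L_2\iota,\qquad \iota=y-C\hat x\tag{6}$$
has a Hurwitz error equation. That equation is linear and autonomous, with output $\iota$. Let $\varepsilon$ be the error $(x-\hat x,w-\hat w)$ modulo its unobservable subspace. Then $\dot\varepsilon=H\varepsilon$ and $\iota=J\varepsilon$, where $H$ is Hurwitz and $(J,H)$ is observable.

Take $x_p=x_r+\Pi\hat w$ and $u_p=u_r+\Gamma\hat w$. They solve the LTI primary system
$$\dot x_p=Ax_p+Bu_p+\phi(r)+D\hat w+\Pi L_2\iota,\qquad Cx_p=r.$$
Put $x_s=\hat x-x_p$ and
$$u=u_p+Kx_s+Gu^\circ.\tag{7}$$
The secondary system is
$$\dot x_s=A_0x_s+BGu^\circ+\phi_0(y)-\phi_0(r)+(L+L_1-\Pi L_2)\iota,\qquad y-r=Cx_s+\iota.$$

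Add integrators in front of $u^\circ$ until all chains have the same length $\rho$, and call the new input $\bar u$. Let $z_s=Zx_s$ and $\xi_1=y-r$. For $j\ge2$, let $\xi_j\in\mathbb R^p$ collect the $j$th states of the chains. Apart from its Hurwitz block, the secondary system then has the form
$$\begin{aligned}\dot z_s&=Fz_s+\psi(r+\xi_1)-\psi(r)+E_0\varepsilon,\\ \dot\xi_j&=\xi_{j+1}+\Delta_j(t,\xi_1)+E_j(t,\xi_1)\varepsilon,\quad 1\le j\le\rho,\quad \xi_{\rho+1}=\bar u,\\ \dot\varepsilon&=H\varepsilon.\end{aligned}\tag{8}$$
Here $E_0$ is constant, $\Delta_j$ and $E_j$ are regular, and $\Delta_j(t,0)=0$. The signals $z_s$, $\xi=(\xi_1,\dots,\xi_\rho)$ and $J\varepsilon$ are available. For (1) all $E_j$ are constant; the more general form is kept for the TORA.

### C. Nonlinearity Compensation

An inner loop first excludes finite escape.

*Lemma 2.* There is a regular $\alpha(t,\xi)$, with $\alpha(t,0)=0$, having the following property. Under $\bar u=\alpha(t,\xi)+v$, the solution of (8) on a finite time interval is bounded in terms of the length of the interval and bounds on $v$ and the initial state only.

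*Proof.* Let $\alpha_0=0$ and $\zeta_j=\xi_j-\alpha_{j-1}$. Inductively, $\dot\zeta_j=\xi_{j+1}+f_j+G_j\varepsilon$, where $f_j,G_j$ are regular functions of $(t,\xi_1,\dots,\xi_j)$ and $f_j(t,0)=0$. Set $\alpha_j=-f_j-|G_j|^2\zeta_j$ and $\alpha=\alpha_\rho$. Then
$$\tfrac12\tfrac d{dt}|\zeta|^2\le|\zeta|^2+|\zeta||v|+\tfrac\rho4|\varepsilon|^2.$$
This bounds $\zeta$, hence $\xi$, and then $z_s$. $\square$

Write $e=\xi_1$ and $q=(q_1,\dots,q_\rho)=(e,\dot e,\dots,e^{(\rho-1)})$. Each $q_j-\xi_j$ is a regular function of $(t,\xi_1,\dots,\xi_{j-1},\varepsilon)$. Since $F$ and $H$ have disjoint spectra, the equation $FY-YH=E_0$ has a solution. Put $\chi=z_s+Y\varepsilon$. The change of coordinates
$$X=(\chi,q,\varepsilon)=\Lambda(t,z_s,\xi,\varepsilon)$$
is regular, has a regular inverse, and preserves the origin. It gives
$$\dot\chi=F\chi+\psi(r+e)-\psi(r),\qquad e^{(\rho)}=v+g(t,q,\varepsilon),\qquad \dot\varepsilon=H\varepsilon,\tag{9}$$
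with $g$ regular and $g(t,0,0)=0$.

### D. Stabilizing Controller Design for Secondary System

*Step 1.* We design the input that would be applied on $[kT,kT+T]$ if $X(kT)$ were known.

*Theorem 3.* Let $r$ be regular, and let (C2) and (C3) hold, with $T$ as in (C2). There are a regular function $v(t,a)$ and functions $W_k$, $k\ge0$, such that:

i) $v(t,0)=0$, and $v$ vanishes on a neighborhood of each hyperplane $t=kT$;

ii) $W_k(0)=0$, $W_k(X)\ge|X|$, and $W_k$ is Lipschitz on bounded sets, uniformly in $k$;

iii) the solution of (9) with $X(kT)=a$ and input $v(\cdot,a)$ satisfies
$$W_{k+1}(X(kT+T))\le W_k(a)-\tfrac12|a|.\tag{10}$$

*Proof.* See *Appendix B*. $\square$

*Step 2.* We replace the sample $X(kT)$ by a smooth dynamic estimate. The controller has three memories $\eta_0,\eta_1,\eta_2$, each of the dimension of $X$. On $[kT,kT+T]$ write
$$a=\eta_k,\qquad b=\eta_{k+1},\qquad c=\eta_{k+2}\qquad(\text{indices modulo }3).$$
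The memory $a$ is read, $b$ is written, and $c$ is erased. A superscript $\varepsilon$ denotes the $\varepsilon$-component.

Let $\beta_1,\beta_2\ge0$ be smooth and $T$-periodic, with integral one over a period. Modulo $T$, let their supports lie in $(0,T/2)$ and $(T/2,T)$, respectively. By observability,
$$Q=\int_0^T\beta_2(t)\,e^{H^\top(t-T)}J^\top Je^{H(t-T)}dt$$
is invertible. Let $P_k(t,X,a)$ be the value of $(\chi,q)$ at time $kT+T$ for the solution of (9) that starts from $X$ at time $t$ under the input $v(\cdot,a)$. On $[kT,kT+T]$ the controller is
$$\begin{aligned}\dot a&=0,\\ \dot b&=\beta_2(t)\begin{bmatrix}P_k\big(t,\Lambda(t,z_s,\xi,e^{H(t-kT)}a^\varepsilon),a\big)\\ Q^{-1}e^{H^\top(t-kT-T)}J^\top (J\varepsilon)\end{bmatrix},\\ \dot c&=-\beta_1(t)\,[\,l(\nu)+|c|^2\,]\,c,\qquad \nu=|z_s|^2+|\xi|^2+|a|^2,\\ \bar u&=\alpha(t,\xi)+v(t,a),\end{aligned}\tag{11}$$
where the gain $l$ is smooth, positive and nondecreasing.

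Only available signals appear in (11). By *Lemma 2* and smooth dependence of solutions on data, $P_k$ and its derivatives are bounded on bounded sets, uniformly in $k$. The functions $\beta_1,\beta_2,v$ vanish near the instants at which the memories change roles. Hence (11) is regular.

*Theorem 4.* Consider any system (8) with $r$ regular, $H$ Hurwitz and $(J,H)$ observable, and let (C2) and (C3) hold. The gain $l$ can be chosen so that the origin of (8), (11) satisfies an estimate of the form (3) for every $R$.

*Proof.* See *Appendix C*. $\square$

### E. Controller Synthesis for Original System

*Theorem 5.* Under *Assumptions 1–3*, the following statements are equivalent.

a) The global tracking problem is solvable.

b) The local tracking problem is solvable and, for $w=0$, every initial state admits an input that keeps $x$ bounded on $[0,\infty)$.

c) Conditions (C1), (C2) and (C3) hold.

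In that case (6), (7), (11) and the added integrators form a solution. Its order does not depend on $\phi$ or $r$. If $r$ is constant, it can be taken periodic in $t$.

*Proof.* Clearly a) implies b), and b) implies c) by *Theorem 1*.

Assume c). The stated controller has the form (2). The closed loop has the bounded solution $x=\hat x=x_r+\Pi w$, $\hat w=w$, with all other states zero, and on this solution $y=r$.

The deviation from this solution is an invertible linear function of three groups of variables: the full observer error, $(z_s,\xi,\eta_0,\eta_1,\eta_2)$, and the Hurwitz block of $x_s$. The first group decays exponentially. The second is covered by *Theorem 4*. The third is a Hurwitz linear system whose input is $O(|\xi_1|+|\varepsilon|)$ on bounded sets. This proves (3) for every $R$.

For constant $r$, system (8) is time invariant and all choices in the construction can be made independently of $k$. The controller then has period $3T$. $\square$

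*Remark 3.* Suppose that the local problem is solvable. Then either a smooth output feedback solves the global problem, or some initial states cannot be kept bounded by any input. In particular, state measurement, discontinuous feedback and semiglobal design do not enlarge the set of such plants that can be handled.

## IV. Algebraic Tests and Examples

Let $F_+$ be the block of $F$ with spectrum in the open right half plane, and let $\psi_+$ be the corresponding component of $\psi$. Condition (C3) depends only on this pair.

*Proposition 1.* Let $p=1$ and $\psi_+(y)=\sum_{k=0}^db_ky^k$ with $d\ge1$. Let $\mathcal V_k$ be the smallest $F_+$-invariant subspace containing $b_k,\dots,b_d$, and let $\mathcal V_{d+1}=\{0\}$. Then (C3) holds if and only if $\mathcal V_1$ is the whole space and, for every even $k$ with $2\le k\le d$, the map induced by $F_+$ on $\mathcal V_k/\mathcal V_{k+1}$ has no real eigenvalue.

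*Proof.* See *Appendix D*. $\square$

*Remark 4.* If $(F_+,b_d)$ is controllable, (C3) therefore holds exactly when the degree $d$ is odd or the plant has no positive real zero.

*Proposition 2.* Let $p$ and $\psi$ be arbitrary, and let $F_+$ have at most one real eigenvalue, counted with algebraic multiplicity. Then (C3) holds if and only if:

- $\lambda^\top\psi_+$ is unbounded both above and below for each real eigenvector $\lambda$ of $F_+^\top$; and
- $\lambda^\top\psi_+$ is unbounded for each eigenvector $\lambda$ of $F_+^\top$ with a nonreal eigenvalue.

*Proof.* See *Appendix E*. $\square$

*Example 1 (no static virtual control).* Consider
$$\dot z=z+y^3-y,\qquad \dot y=z+u.$$
By *Theorem 5*, every constant $r\ne\pm1/\sqrt3$ can be tracked globally from the measurement $y$.

However, no continuous virtual control $y=\sigma(z)$ with $\sigma(0)=0$ globally stabilizes $z=0$. For $z>0$ it would need $\sigma^3-\sigma<-z<0$. Continuity then confines $\sigma(z)$ to $(0,1)$, where $\sigma^3-\sigma>-1$, and this fails at $z=1$. Designs that start from such a virtual control cannot treat this plant.

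*Example 2 (eigenvectors do not suffice).* Let $0<\mu_1<\mu_2$, $\sigma>1$, $r=0$, and
$$\dot z_1=\mu_1z_1+e^y-e^{-\sigma y},\qquad \dot z_2=\mu_2z_2+e^{-y}-e^{\sigma y},\qquad \dot y=z_1+z_2+u.$$
The assumptions, (C1) and (C2) hold, and each component of $\psi$ is unbounded in both directions.

One has $h(\lambda)=\infty$ for $\lambda\neq0$ unless $\lambda_1,\lambda_2>0$. In the latter case put $s=\lambda_2/\lambda_1$. Maximizing $e^y-se^{\sigma y}$ shows that $h(\lambda)$ is of exact order $\lambda_1s^{-1/(\sigma-1)}$ as $s\to0$. Thus $h(\lambda(t))$ is of exact order
$$\exp\left[\left(\frac{\mu_2-\mu_1}{\sigma-1}-\mu_1\right)t\right].$$
The global problem is solvable if and only if $\sigma\le\mu_2/\mu_1$. Hence the restriction on real eigenvalues in *Proposition 2* cannot be dropped.

*Example 3 (TORA).* The model in [1] is
$$\dot x_1=x_2,\qquad \dot x_2=-x_1+\epsilon_0\sin x_3+C_d^\top w,\qquad \dot x_3=x_4,\qquad \dot x_4=u-g_0(x_3)C_d^\top w.$$
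Here $y=x_3$, $0<\epsilon_0<1$, $g_0(y)=\epsilon_0\cos y/(1-\epsilon_0^2\cos^2y)$, and $(C_d^\top,S)$ is observable. As in [1], the controller may use $x$.

For a regular reference $r$, the global tracking problem is solvable if and only if $S$ has no eigenvalue $\pm \mathrm j$ and
$$\sup_{t\ge0}\left|\int_0^te^{-\mathrm js}\sin r(s)\,ds\right|<\infty,\qquad \inf_{s\ge0}\int_s^{s+T}\cos^2r(t)\,dt>0\ \text{ for some }T.$$

Indeed, these are (C1) and (C2) for $z=(x_1,x_2)$, and (C3) is vacuous. Necessity follows from *Appendix A*, which uses only (4).

For sufficiency, estimate $(z,w)$ from $z$ by an observer with linear Hurwitz error $\varepsilon$. Let $z_r+\Pi w$ be a bounded solution of (4) with $y=r$. Put
$$z_s=\hat z-z_r-\Pi\hat w,\qquad \xi=(x_3-r,\ x_4-\dot r),\qquad u=\ddot r+g_0(x_3)C_d^\top\hat w+\bar u.$$
This gives a system (8), and *Theorem 4* applies.

The result of [1] concerns constants with $|r|<\pi/2$. The criterion above admits all constants with $\cos r\ne0$, and also time-varying references such as $r_0\sin2t$ with any amplitude $r_0$.

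## V. Conclusions

For right invertible, detectable plants in output feedback form, global tracking with locally exponential convergence has been characterized without a minimum phase or growth assumption. The only obstruction beyond the local ones is the failure of (C3). Whenever the problem is solvable, it is solvable by additive state decomposition.

The result is an existence theorem for a known model, and the gains and switching frequencies of the construction may be large. It does not decide whether time-invariant controllers suffice for constant references. Nor does it cover merely asymptotic convergence when (C2) fails.

## VI. Appendix

### A. Proof of Theorem 1

i) The function $Zx^*$ verifies (C1). For (C2), take $w=0$. The matrix $e^{-Ft}$ grows at most polynomially, so there is $T$ with $M|Z||e^{-FT}||Z^\dagger|e^{-\gamma T}\le1/2$, where $Z^\dagger$ is a right inverse of $Z$.

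Given $s\ge0$ and $|\lambda|=1$, perturb $x^*(s)$ by $\delta Z^\dagger\lambda$, with $\delta>0$ small. By (4),
$$\lambda(T)^\top Z(x-x^*)(s+T)=\delta+\int_0^T\lambda(t)^\top[\psi(y(s+t))-\psi(r(s+t))]\,dt.$$
By (3), the left side is at most $\delta/2$ in modulus, and $|y-r|\le M_1\delta$ with $M_1=M|C||Z^\dagger|$. Dividing by $\delta$ and letting $\delta\to0$ gives
$$\int_0^T|\psi'(r(s+t))^\top\lambda(t)|\,dt\ge\frac1{2M_1}.$$
The Cauchy–Schwarz inequality yields (C2).

ii) Let $\lambda$ violate (C3). Then $\lambda(t)$ decays exponentially. By (4), under every input,
$$\tfrac d{dt}[\lambda(t)^\top z]\le h(\lambda(t))+|\lambda(t)|\,|\psi(0)+ZDw(t)|.$$
The right side has a finite integral $I_0$ over $[0,\infty)$. If $\lambda^\top Zx(0)<-I_0-1$, then $\lambda(t)^\top z(t)\le-1$. Hence $|z(t)|\ge1/|\lambda(t)|$ for as long as the solution exists. $\square$

### B. Proof of Theorem 3

We need a smooth way of interlacing functions. Fix a smooth $\Theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

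*Lemma 3.* Let $e_0,\dots,e_I$ be smooth on $[0,T]$, and let $\theta_0,\dots,\theta_I\ge0$ have sum one. Put $s_0=0$ and $s_i=\theta_1+\dots+\theta_i$. For $\tau>0$, let $s(t)$ be the fractional part of $t/\tau$, and define
$$\omega_i(t)=\Theta\!\left(\frac t\tau\right)\Theta\!\left(\frac{T-t}\tau\right)\Theta\!\left(\frac{s(t)-s_{i-1}}\tau\right)\Theta\!\left(\frac{s_i-s(t)}\tau\right),\qquad e^\tau=e_0+\sum_{i\ge1}\omega_i(e_i-e_0).$$
Then $\omega_i$ is smooth in $(t,\tau,\theta)$ and vanishes if $\theta_i=0$. The value $e^\tau(t)$ lies in the convex hull of the $e_i(t)$, and $e^\tau=e_0$ near $0$ and $T$. For every $f\in C^1$,
$$\int_0^Tf(t,e^\tau(t))\,dt=\sum_{i\ge0}\theta_i\int_0^Tf(t,e_i(t))\,dt+O(\tau).$$
The constant depends only on $I$, $T$, and $C^1$ bounds for the $e_i$ and for $f$ on the bounded set involved.

*Proof.* The $\omega_i$ have disjoint supports and vanish near the jumps of $s(t)$. This gives all assertions except the last. On each full period of $s(t)$ inside $[2\tau,T-2\tau]$, there are disjoint sets of relative measure $\theta_i+O(\tau)$ on which $e^\tau=e_i$. On such a period each $f(t,e_i(t))$ varies by $O(\tau)$. Sum over the periods. $\square$

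Only differences of $\psi$ occur in (9), so assume $\psi(0)=0$. Write $r_k(t)=r(kT+t)$ and $\|X\|=|\chi|+|q|+|\varepsilon|\ge|X|$. The proof has five parts.

*Part 1. Uniform null controllability.* For an integer $N\ge\sup|r|+1$, let $\mathcal R_N$ be the closure of
$$\left\{\int_0^Te^{-Ft}\psi(y(t))\,dt:\ y\text{ smooth},\ |y(t)|\le N\right\}.$$
This set is compact, and it is convex by *Lemma 3*. Its support function is
$$\int_0^Th_N(\lambda(t))\,dt,\qquad h_N(\lambda)=\max_{|y|\le N}\lambda^\top\psi(y)\ge0.$$
The upper bound is clear. The lower bound follows by taking maximizers at the points of a fine partition and smoothing the resulting step function.

Put $\bar a_k=\int_0^Te^{-Ft}\psi(r_k(t))\,dt\in\mathcal R_N$. For $|\lambda|=1$, test with $y=r_k+\delta\psi'(r_k)^\top\lambda(t)$, where $\delta>0$ is small and fixed. Taylor's formula, (C2) and homogeneity give $\kappa_1>0$ such that, for all $k,N,\lambda$,
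$$\int_0^T[h_N(\lambda(t))-\lambda(t)^\top\psi(r_k(t))]\,dt\ge\kappa_1|\lambda|.\tag{12}$$

Consider the discrete-time system
$$\chi_{j+1}=e^{FT}(\chi_j+a_j-\bar a_j),\qquad a_j\in\mathcal R=\bigcup_N\mathcal R_N.\tag{13}$$
The set $\mathcal R$ is convex. A state $\chi_k$ can be steered to zero in $N$ steps, with controls in $\mathcal R_N$, exactly when $-\chi_k$ belongs to
$$\sum_{j=0}^{N-1}e^{-FjT}(\mathcal R_N-\bar a_{k+j}).$$
This compact convex set has support function
$$\sigma_{k,N}(\lambda)=\int_0^{NT}[h_N(\lambda(t))-\lambda(t)^\top\psi(r_k(t))]\,dt.$$
By (12),
$$\sigma_{k,N}(\lambda)\ge\kappa_1\sum_{j<N}|\lambda(jT)|\ge\kappa_2\int_0^{NT}|\lambda(t)|\,dt.$$
Since $\psi(r)$ is bounded, there is therefore $\kappa_3$, independent of $k,N,\lambda$, with
$$\int_0^{NT}[\,|\lambda(t)|+h_N(\lambda(t))\,]\,dt\le\kappa_3\,\sigma_{k,N}(\lambda).\tag{14}$$

The left side of (14) is independent of $k$, continuous in $\lambda$, and nondecreasing in $N$. It tends to infinity for each $\lambda\ne0$. If $\lambda(t)\to0$, this follows from (C3) and monotone convergence. Otherwise $\int_0^\infty|\lambda(t)|dt=\infty$, because $|\dot\lambda(t)|\le|F||\lambda(t)|$. By compactness, the divergence is uniform on the unit sphere.

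Hence, for each ball, a single $N$ allows all its points to be steered to zero from every starting index $k$. The state then stays at zero under $a_j=\bar a_j$.

*Part 2. A convex Lyapunov function.* Let $V_k(\chi)$ be the infimum of $\sum_{j\ge k}|\chi_j|$ over the solutions of (13) with $\chi_k=\chi$. This function is convex, with $V_k(0)=0$ and $V_k(\chi)\ge|\chi|$. By *Part 1*, it is bounded on balls uniformly in $k$. By convexity, it is then Lipschitz on balls uniformly in $k$. It also satisfies
$$V_k(\chi)=|\chi|+\inf_{a\in\mathcal R}V_{k+1}\big(e^{FT}(\chi+a-\bar a_k)\big).\tag{15}$$
The convex functions
$$W_k(X)=V_k(\chi)+|q|+\sum_{j\ge0}|e^{HjT}\varepsilon|$$
have property ii).

For a smooth function $e$ on $[0,T]$, define
$$\Omega_k(X,e)=\left(e^{FT}\Big[\chi+\int_0^Te^{-Ft}\psi(r_k(t)+e(t))\,dt-\bar a_k\Big],\ 0,\ e^{HT}\varepsilon\right).$$
By (15) and continuity, $\inf_eW_{k+1}(\Omega_k(X,e))=W_k(X)-\|X\|$. Call $e$ *good* for $(k,X)$ if
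$$W_{k+1}(\Omega_k(X,e))\le W_k(X)-\tfrac34\|X\|.\tag{16}$$

*Part 3. Good outputs away from the origin.* Fix $\bar X\ne0$. For each $k$, choose $a_k\in\mathcal R$ that attains the infimum in (15) at $\bar X$ to within $\|\bar X\|/16$. The $a_k$ form a bounded set, because $V_{k+1}\ge|\cdot|$ and the $V_k$ are uniformly bounded on balls.

A finite family of smooth functions $y$ therefore suffices to approximate all $a_k$, to any given accuracy, by integrals $\int_0^Te^{-Ft}\psi(y)\,dt$. Thus there are functions $y_k-r_k$, with $y_k$ in a finite family, that attain $\inf_eW_{k+1}(\Omega_k(\bar X,e))$ to within $\|\bar X\|/8$. Each of their derivatives is bounded uniformly in $k$. By the uniform Lipschitz property, they are good on a neighborhood of $\bar X$ that does not depend on $k$.

*Part 4. Good outputs near the origin.* Let $\beta_0$ be smooth, equal to $1$ near $0$ and to $0$ near $T$. Let $\beta$ be smooth, with compact support in $(0,T)$ and values in $[0,1]$. Choose it so close to $1$ in $L^1$ that (C2) holds with the weight $\beta$ and the constant $\kappa_0/2$. For every $X$, put
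$$e_{k,0}(t,X)=\beta_0(t)\sum_{j=1}^\rho\frac{q_jt^{j-1}}{(j-1)!}+\beta(t)\psi'(r_k(t))^\top e^{-F^\top t}\lambda,$$
where $\lambda$ is determined by
$$\chi+\int_0^Te^{-Ft}\psi'(r_k(t))\,e_{k,0}(t,X)\,dt=0.$$
The weighted Gramian is uniformly invertible. Hence $e_{k,0}$ is linear in $X$, and its coefficients and their derivatives are bounded uniformly in $k$.

The first component of $\Omega_k(X,e_{k,0})$ is $O(\|X\|^2)$. So $e_{k,0}$ is good on a ball about the origin that does not depend on $k$. For every $X$, its derivatives of orders $0,\dots,\rho-1$ equal $q$ at $t=0$ and vanish at $t=T$.

*Part 5. Joining the outputs.* Take a locally finite smooth partition of unity $\theta_0,\theta_1,\dots$ on the $X$-space with the following properties. The function $\theta_0$ equals one near the origin and is supported in the ball of *Part 4*. Every other $\theta_i$ is supported in one of the neighborhoods of *Part 3*, whose good outputs we denote by $e_{k,i}$.

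Let $e_k(\cdot,X)$ be the interlacing of the $e_{k,i}$ given by *Lemma 3*, with weights $\theta_i(X)$. Then
$$\Omega_k(X,e_k)=\sum_i\theta_i(X)\,\Omega_k(X,e_{k,i})+O(\tau),$$
uniformly in $k$ and on bounded sets of $X$. Near $X=0$ the error is exactly zero. By convexity, the value of $W_{k+1}$ at the sum is at most the right side of (16). Consequently, a sufficiently small smooth positive function $\tau=\tau(X)$ gives
$$W_{k+1}(\Omega_k(X,e_k))\le W_k(X)-\tfrac58\|X\|\qquad\text{for all }k,X.$$

For $0\le t\le T$, define
$$v^\circ(kT+t,X)=\partial_t^\rho e_k-g\big(kT+t,(e_k,\dots,\partial_t^{\rho-1}e_k),e^{Ht}\varepsilon\big).$$
Since $e_k=e_{k,0}$ near both endpoints, this input takes (9) from $X$ exactly to $\Omega_k(X,e_k)$. It vanishes for $X=0$. On each interval, it and its derivatives are bounded on bounded sets of $X$, uniformly in $k$. In particular, $v^\circ=O(\|X\|)$ on bounded sets.

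Finally, put
$$v(kT+t,X)=\Theta\!\left(\frac t{\tau'}\right)\Theta\!\left(\frac{T-t}{\tau'}\right)v^\circ(kT+t,X).$$
Then $|v|\le|v^\circ|$, and the two inputs differ in $L^1$ by $O(\tau'\|X\|)$. By *Lemma 2* and Gronwall's inequality, the final state changes by $O(\tau'\|X\|)$, uniformly in $k$ and on bounded sets. A sufficiently small smooth positive function $\tau'=\tau'(X)$ therefore gives (10). The resulting $v$ is regular and has property i). $\square$

### C. Proof of Theorem 4

On each interval $a$ is constant, $X$ is bounded by *Lemma 2*, $b$ has a bounded derivative, and $|c|$ does not increase. Hence solutions exist for all future times and are uniformly bounded over intervals of fixed length.

The closed loop is regular and has an equilibrium at the origin. So, on an interval of length at most $6T$, the norm of the state is at most a constant times its initial norm, uniformly on bounded sets. It suffices to prove geometric decay at the sampling instants.

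Let $k_0T$ be the first sampling instant at or after the initial time. Let $X_k,a_k,b_k,c_k$ be the values at $kT$, with the roles of the interval $[kT,kT+T]$. Then $c_{k+1}=a_k$. Put
$$d_k=a_k-X_k,\qquad R_k=|X_k|+|a_k|,\qquad \nu_k=\min_{[kT,\,kT+T/2]}\nu.$$

*Part 1. Estimates over one interval.* The second component of $\dot b$ integrates to $\varepsilon(kT+T)$. Therefore $d_{k+1}^\varepsilon=b_k^\varepsilon$.

Along the true solution, $P_k(t,X(t),a_k)$ is constantly equal to $(\chi,q)(kT+T)$. Moreover, $e^{H(t-kT)}a_k^\varepsilon-\varepsilon(t)=e^{H(t-kT)}d_k^\varepsilon$. Together with (10) and Gronwall's inequality, these facts give a nondecreasing function $\mathcal L\ge1$, independent of $k$ and of the gain $l$, such that
$$|d_{k+1}|\le|b_k|+\mathcal L(R_k)|d_k^\varepsilon|,\tag{17}$$
$$W_{k+1}(X_{k+1})\le W_k(X_k)-\tfrac12|X_k|+\mathcal L(R_k)|d_k|.\tag{18}$$

For the erased memory, use $\int\beta_1dt\in[0,1]$ as time and put $l_k=l(\nu_k)$. Then $\sigma=|c|^2$ satisfies $\sigma'\le-2(l_k+\sigma)\sigma$. Its final value is at most $e^{-2l_k}|c_k|^2$, and also at most $l_k/(e^{2l_k}-1)\le e^{-l_k}$. Hence
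$$|b_{k+1}|\le e^{-l(\nu_k)/2}\min\{|c_k|,1\}.\tag{19}$$

*Part 2. Choice of the gain.* By (19), $|b_k|\le1$ for $k\ge k_0+1$. Consequently $|d_k^\varepsilon|\le1$ for $k\ge k_0+2$.

Let $k\ge k_0+2$, and consider an instant in $[kT,kT+T/2]$ at which $\nu=\nu_k$. At that instant $z_s,\xi,a$ are bounded in terms of $\nu_k$. So is $\varepsilon$, because $|d_k^\varepsilon|\le1$. Writing has not begun, so $|b|\le1$ there.

Apply *Lemma 2* to the rest of this interval and to the next two, using $|b_{k+1}|,|b_{k+2}|\le1$. This gives
$$R_{k+2},\,R_{k+3}\le\varrho(\nu_k),\tag{20}$$
where $\varrho$ is nondecreasing and independent of $k$ and of $l$. We may therefore choose $l$ such that
$$\mathcal L(\varrho(\nu))^2e^{-l(\nu)/2}\le\tfrac1{40}\qquad\text{for all }\nu\ge0.$$

Let $k\ge k_0+5$. Use (17) at the index $k-1$, and (19), (20) at the indices $k-2$ and $k-3$. Then
$$\begin{aligned}\mathcal L(R_k)|d_k|&\le\mathcal L(R_k)|b_{k-1}|+\mathcal L(R_k)\mathcal L(R_{k-1})|b_{k-2}|\\&\le\tfrac1{40}\big(|a_{k-3}|+|a_{k-4}|\big).\end{aligned}\tag{21}$$

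*Part 3. Decay.* Define
$$U_k=W_k(X_k)+\sum_{j=1}^4\frac{5-j}{16}|a_{k-j}|.$$
By (18), (21) and $|a_k|\le|X_k|+|d_k|$,
$$U_{k+1}-U_k\le-\tfrac14|X_k|-\tfrac1{32}\sum_{j=1}^4|a_{k-j}|,\qquad k\ge k_0+5.$$
Thus $|X_k|\le U_{k_0+5}$, which is bounded in terms of $R$. On that ball $W_k(X)$ is at most a constant times $|X|$. Hence $U_k$ decays geometrically, at a rate depending only on $R$.

Finally, $|c_k|=|a_{k-1}|$ and $|b_k|\le|a_{k-2}|$, while (21) bounds $|a_k|$ by a multiple of $U_k$. So the whole sampled state is bounded by a multiple of $U_k$. Together with the opening estimate, this proves (3). $\square$

### D. Proof of Proposition 1

We may assume $F=F_+$.

Suppose that the algebraic condition holds, and let $\lambda\ne0$. Since $\mathcal V_1$ is the whole space, there is a largest $k\ge1$ for which $f(t)=\lambda(t)^\top b_k$ is not identically zero. Then $\lambda$ annihilates $\mathcal V_{k+1}$.

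If $k$ is odd, $h(\lambda(t))=\infty$ wherever $f(t)\ne0$. If $k$ is even, $f$ is an exponential polynomial with only nonreal exponents. Its dominant part is $t^je^{-\sigma t}$ times a nonzero trigonometric polynomial of mean zero. So $f>0$ on some interval, and $h(\lambda(t))=\infty$ there. In both cases the integral in (C3) is infinite.

Conversely, if $\mathcal V_1$ is a proper subspace, any nonzero $\lambda$ annihilating it violates (C3).

Suppose instead that $k$ is even and that $\mu>0$ is an eigenvalue on $\mathcal V_k/\mathcal V_{k+1}$. Take a corresponding eigenfunctional on $\mathcal V_k$ that vanishes on $\mathcal V_{k+1}$. It is nonzero at $b_k$, since $b_k$ generates the quotient. Normalize this value to $-1$.

Extend the functional to the whole space and compose it with the spectral projection of $F$ for $\mu$. This does not change it on $\mathcal V_k$. For the resulting $\lambda$,
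$$\lambda(t)^\top[\psi(y)-\psi(0)]=e^{-\mu t}\Big(-y^k+\sum_{1\le j<k}\pi_j(t)y^j\Big),$$
where the $\pi_j$ are polynomials. The supremum of the bracket over $y$ grows at most polynomially in $t$. Hence (C3) fails. $\square$

### E. Proof of Proposition 2

Again assume $F=F_+$. If the condition fails at a real eigenvector $\lambda$, then $\lambda$ or $-\lambda$ violates (C3). If it fails at an eigenvector with a nonreal eigenvalue, the real part of that eigenvector violates (C3).

Conversely, assume the eigenvector conditions. The set
$$\mathcal C=\Big\{\lambda:\int_0^\infty h(\lambda(t))\,dt<\infty\Big\}$$
is a convex cone. It is invariant under $e^{-F^\top s}$ for $s\ge0$, and it contains no real eigenvector. Suppose that it contains some $\lambda\ne0$.

Choose $\tau>0$ such that $e^{-\mu\tau}$ is nonreal for every nonreal eigenvalue $\mu$. The positive powers of a nonreal number positively span $\mathbb C$. Such a number is therefore a root of a polynomial with nonnegative coefficients and constant term one. Taking products, we obtain a polynomial $\pi$ of this kind for which $\pi(e^{-F^\top\tau})$ annihilates all generalized eigenspaces of nonreal eigenvalues.

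The vector $\pi(e^{-F^\top\tau})\lambda$ lies in $\mathcal C$, and it is either zero or a real eigenvector. Hence it is zero, which implies $-\lambda\in\mathcal C$.

Thus $\mathcal C\cap(-\mathcal C)$ is a nonzero $F^\top$-invariant subspace. It contains the real and imaginary parts of an eigenvector $\lambda_0$ with a nonreal eigenvalue $\mu$. For almost every $t$, the function $h$ is then finite at the four vectors $\pm\operatorname{Re}(e^{-\mu t}\lambda_0)$ and $\pm\operatorname{Im}(e^{-\mu t}\lambda_0)$. So $\lambda_0^\top\psi$ is bounded, a contradiction. $\square$
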